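# On Approximating Curvature Jumps at Maximizers by Univariate Max Eigenvalue Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd and Balakrishnan, and in greater generality Mitchell and Overton, showed that the second derivative of the largest eigenvalue of a univariate analytic Hermitian family cannot jump at a maximizer. We determine how far this can be made quantitative for the family that defines the numerical radius. Consider a piecewise analytic support function with positive radius of curvature, whose only singularities are kinks and one jump in the second derivative, where the radii of curvature have ratio $\kappa<1$. The least uniform error with which an $n\times n$ matrix can reproduce it is
$$\exp\Big(-(1+o(1))\sqrt{8\pi n\arccos(-\sqrt\kappa)}\Big).$$
For several jumps, the required matrix sizes add up asymptotically if the jumps lie at global maximizers. Without this assumption they need not: we construct examples where $J$ jumps cost only of order $\sqrt J$ times as much as one. For a piecewise quadratic peak in the squared gain of a complex system with at most $n$ states and $n$ inputs, the same formula holds with the arccosine replaced by $\pi$.

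## 1 Introduction

For $A\in\mathbb C^{n\times n}$, let
$$H_A(\theta)=\tfrac12\big(e^{i\theta}A+e^{-i\theta}A^*\big)\qquad\text{and}\qquad f_A=\lambda_{\max}\circ H_A .$$
For a compact convex set $K\subset\mathbb C$, let $h(\theta)=\max_{z\in K}\operatorname{Re}(e^{i\theta}z)$ be its support function. Then $f_A$ is the support function of the field of values $W(A)$, its maximum is the numerical radius of $A$, and
$$E_n(K)=\min_{A\in\mathbb C^{n\times n}}\ \max_{\theta\in\mathbb R}|f_A(\theta)-h(\theta)|$$
is the Hausdorff distance from $K$ to the nearest field of values of order $n$. It is nonincreasing in $n$.

Extending a result of Boyd and Balakrishnan [BB90], Mitchell and Overton [MO22, Theorem 4.2] proved that $\lambda_{\max}\circ H$ has a Lipschitz second derivative near its local maximizers for every univariate analytic Hermitian family $H$. They also observed that a maximum of $\mathcal C^1$ functions can equal $-t^2$ on one side of a maximizer and $-2t^2$ on the other. The order of smoothness in their theorem cannot be raised, since a third derivative need not exist [BB90]. One can still ask by what margin a peak with two different curvatures is excluded. If $h$ has such a peak, the theorem gives $E_n(K)>0$ for every $n$, but no estimate.

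The sets with $E_n(K)=0$ were characterized by Helton and Spitkovsky [HS12]. Diagonal matrices, whose fields of values are polygons, give $E_n(K)=O(n^{-2})$. O'Reilly and Chandrasekaran [OC23] complement such bounds with algebraically decaying lower bounds for the worst case over all convex bodies. In rational approximation, an isolated singularity leads to root-exponential rates, as discovered by Newman [New64] and made precise in [Gan79, Sta03]. Those theorems do not apply to largest eigenvalues, which reproduce even $|t|$ exactly with $n=2$, although we borrow two of their tools.

We consider piecewise analytic $h$ with positive radius of curvature, whose singularities are kinks and curvature jumps. To a jump where the radii have ratio $\kappa_j<1$ we assign the angle $\alpha_j=\arccos(-\sqrt{\kappa_j})$. Our main result, Theorem 3.4, states that if all jumps lie at global maximizers, or if there are only one or two, then
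$$\lim_{n\to\infty}\frac{\log^2E_n(K)}{n}=\frac{8\pi}{\sum_j1/\alpha_j}.$$
Thus the regularity theorem holds with a root-exponential margin, and the exponent depends only on the ratios of the curvatures. We then show that the formula fails for general positions of the jumps: with $J$ jumps, the left side can be of order $J^{-1/2}$ rather than $J^{-1}$. Finally, we find the sharp exponent for a piecewise quadratic peak in the original setting of transfer functions.

## 2 Lower bounds at curvature jumps

Norms are spectral norms, and scalars stand for multiples of the identity where appropriate. We call $K$ *admissible* if $\mathbb R/2\pi\mathbb Z$ can be cut into finitely many closed arcs such that:

1. on each arc, $h$ is the restriction of a function analytic near that arc, and the radius of curvature $\rho=h+h''$ is positive;
2. each cut point is either a *kink*, where $h'$ jumps (necessarily upward), or a *curvature jump*, where $h'$ is continuous and $h''$ is not.

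No point of an admissible set lies on two different support lines, since $\rho$ would then vanish on an arc. We denote the curvature jumps by $x_1,\dots,x_J$ and assume $J\ge1$. With $\kappa_j\in(0,1)$ the ratio of the smaller to the larger of $\rho(x_j\pm)$, define
$$\alpha_j=\arccos(-\sqrt{\kappa_j})\in(\tfrac\pi2,\pi),\qquad \frac1\alpha=\sum_{j=1}^J\frac1{\alpha_j}.\tag{2.1}$$

The first lemma is a local, matrix-valued version of Newman's lower bound. Its proof is deferred to Appendix A.

**Lemma 2.1.** *Fix $r>0$, $\beta\in(0,\pi]$ and $C_0\ge1$, and let $n\ge2$ and $\varepsilon>0$. Let a matrix function $P$ and a scalar function $g$ be analytic on $|z|\le5r$, with $\|P\|,|g|\le C_0^n$ there and $\max_{|z|\le r}|g|\ge1$. Let $g$ have $N$ zeros in $|z|\le4r$, counted with multiplicity. Suppose that, away from these zeros, $F=P/g$ satisfies*
$$\|F(te^{\pm i\beta})\|\le C_0t^{-2}\qquad\text{and}\qquad\|F(t)\|\ge1/\varepsilon\qquad(0<t\le r).$$
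*Then $\log(1/\varepsilon)\le\sqrt{4\pi\beta N}+C\log n$, where $C$ depends only on $r$, $\beta$ and $C_0$.*

We use it to show that a curvature jump can be imitated at a root-exponential rate only if a fixed fraction of all the eigenvalues coalesce there.

**Theorem 2.2.** *Let $K$ be admissible and $c>0$. Suppose that $A_n\in\mathbb C^{n\times n}$ satisfies $\max|f_{A_n}-h|\le e^{-c\sqrt n}$ for all $n$ in an infinite set. For $\tau>0$, let $\nu_{n,j}(\tau)$ be the number of eigenvalues of $H_{A_n}(x_j)$ that exceed $h(x_j)-\tau$. Then, along that set,*
$$\liminf_{n\to\infty}\frac{\nu_{n,j}(\tau)}n\ge\frac{c^2}{8\pi\alpha_j}.$$

*Proof.* After a rotation and possibly a reflection, $x_j=0$ and $b=\rho(0+)>a=\rho(0-)$. Let $h_+$ be the analytic continuation of the piece of $h$ to the right of $0$. The difference $d=h_+-h$ vanishes for small $t\ge0$ and equals $\frac12(b-a)t^2+O(|t|^3)$ for small $t\le0$. Choose $R\le1$ so that $h_+$ is analytic on $|z|\le R$, $d=0$ on $[0,R]$, and $d(t)\ge\frac14(b-a)t^2$ on $[-R,0]$.

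Put $\varepsilon=e^{-c\sqrt n}$, $\nu=\nu_{n,j}(\tau)$ and $Q(z)=h_+(z)+2\varepsilon-H_{A_n}(z)$. Then
$$d(t)+\varepsilon\le\lambda_{\min}(Q(t))\le d(t)+3\varepsilon\qquad(-R\le t\le R).\tag{2.2}$$
The numerical radii of the $A_n$ are bounded, so $\|Q\|$ and $\|Q'\|$ are bounded on $|z|\le R$ independently of $n$.

*Step 1: a bound on two rays.* Fix $\beta\in(\alpha_j,\pi)$. For a unit vector $v$, let $q(z)=v^*Q(z)v$. We claim that there is $c_1>0$ such that $|q(se^{\pm i\beta})|\ge c_1s^2$ for all $v$ whenever $0<s\le c_1$ and $\varepsilon\le c_1$.

Otherwise, since $q$ is real on the real axis, there is a sequence with $s\to0$, $\varepsilon\to0$ and $q(se^{i\beta})=o(s^2)$. Because $q+q''=h_++h_+''+2\varepsilon$, we have
$$q(z)=q(0)\cos z+q'(0)\sin z+\tfrac12bz^2+O(|z|^3+\varepsilon|z|^2).$$
With the real numbers $\xi_0=q(0)/s^2$ and $\xi_1=q'(0)/s$, this gives, for bounded $\zeta$,
$$q(s\zeta)/s^2=\tfrac12b\zeta^2+\xi_1\zeta+\xi_0+o(1+|\xi_0|+|\xi_1|).$$
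Taking $\zeta=e^{i\beta}\notin\mathbb R$ shows that $\xi_0$ and $\xi_1$ stay bounded. Along a subsequence, $q(s\zeta)/s^2$ therefore tends to a real quadratic vanishing at $e^{i\beta}$, which must be $\frac12b(\zeta^2-2\zeta\cos\beta+1)$. By (2.2), this limit is at least $\frac12(b-a)\zeta^2$ for $\zeta<0$. At $\zeta=1/\cos\beta$ we obtain
$$\sin^2\beta\ge1-a/b=\sin^2\alpha_j,$$
which contradicts $\frac\pi2<\alpha_j<\beta<\pi$. This proves the claim, and hence $\|Q(se^{\pm i\beta})^{-1}\|\le1/(c_1s^2)$ for such $s$ and $\varepsilon$.

*Step 2: counting zeros.* At least $n-\nu$ eigenvalues of $Q(0)$ are at least $\tau$. For small $r>0$, at least $n-\nu$ eigenvalues of $Q(-r)$ are therefore at least $\tau/2$. By (2.2), all are at least $\frac14(b-a)r^2$. Thus $\det Q(-r)\ge c_2^nr^{2\nu}$, with $c_2>0$ independent of $r$ and $n$.

Let $N$ be the number of zeros of $\det Q$ in $|z|\le4r$. Jensen's formula on the disk $|z+r|\le R/2$ gives
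$$N\log\frac R{10r}\le2\nu\log\frac1r+Cn,$$
with $C$ independent of $r$ and $n$. Given $\eta>0$, we can thus fix $r\le c_1$ so small that $N\le2\nu+\eta n$.

*Step 3.* Apply Lemma 2.1 with $g=\det Q/\det Q(-r)$ and $P=\operatorname{adj}Q/\det Q(-r)$, so that $F=Q^{-1}$. By Step 1 and (2.2), its hypotheses hold for large $n$, with $3\varepsilon$ in place of $\varepsilon$. Hence
$$c\sqrt n\le\sqrt{4\pi\beta(2\nu+\eta n)}+O(\log n).$$
Let $n\to\infty$, and then $\eta\to0$ and $\beta\to\alpha_j$. ∎

At global maximizers, different jumps cannot share these eigenvalues.

**Theorem 2.3.** *Let $K$ be admissible. If every $x_j$ is a global maximizer of $h$, or if $J\le2$, then*
$$E_n(K)\ge\exp\big(-(1+o(1))\sqrt{8\pi\alpha n}\big).$$

*Proof.* Let $c$ and $A_n$ be as in Theorem 2.2. It suffices to find $\tau>0$ such that $\sum_j\nu_{n,j}(\tau)\le n$ for all large $n$, since then $c^2\le8\pi\alpha$.

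If there is no such $\tau$, the inequality fails along a sequence with $\tau\to0$ and $n\to\infty$. The corresponding $J$ spectral subspaces then contain vectors $v_1,\dots,v_J$, not all zero, whose sum is zero. Passing to a subsequence, we may assume that $\mathcal I=\{j:v_j\ne0\}$ is fixed and that the span of the $v_j$ has fixed dimension $k<|\mathcal I|$. We may also assume that the compressions of $A_n$ to this span, written in orthonormal bases, converge to some $A\in\mathbb C^{k\times k}$. Then $f_A\le h$, with equality at $x_j$ for $j\in\mathcal I$.

If $J\le2$, then $k=1$ and $A$ is a point of $K$ on two support lines, which is impossible. If $h(x_j)=\gamma=\max h$ for all $j$, we use the argument behind Anderson's theorem on circular fields of values (see [TY99]). The function $\det(\gamma-H_A(\theta))$ is a nonnegative trigonometric polynomial of degree at most $k$ with more than $k$ distinct zeros, so it vanishes identically. Then $f_A\equiv\gamma$, and so $h\equiv\gamma$, contradicting $J\ge1$. ∎

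## 3 Matrices for which the lower bound is attained

We first construct matrices $T$ for which $\sigma_{\min}(T-t)$ is tiny for small $t>0$, but comparable to $|t|$ for $t<0$. We need the following estimate for Newman products. Sharper forms are known [Gan79], and the placement of the nodes is discussed in [TNW21]. A short proof is included in Appendix A.

**Lemma 3.1.** *Let $0<p'<p$. There is a constant $C$ such that, for every $m$, some $u_1,\dots,u_m>0$ satisfy*
$$\Phi(u):=\prod_{k=1}^m\Big|\frac{u-u_k}{u+u_k}\Big|\le C\Big(\frac{u_0}u\Big)^{p'}\quad(0<u\le1),\qquad\text{where }u_0=e^{-\pi\sqrt{m/p}}.$$

**Lemma 3.2.** *Let $\beta\in(\frac\pi2,\pi)$, $\delta>0$ and $0<c<\sqrt{8\pi\beta}$. For all large $m$, there is $T\in\mathbb C^{m\times m}$ with $\|T\|\le\delta$ and*
$$\sigma_{\min}(T-t)\ge|t|\sin\beta\quad(t<0),\qquad\sigma_{\min}(T-t)^2\le e^{-c\sqrt m}\quad(0\le t\le\delta/4).$$

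*Proof.* Take the nodes of Lemma 3.1 with $p=2\beta/\pi\in(1,2)$. Let $S$ be the upper triangular matrix with $S_{kk}=u_k$ and $S_{kl}=2\sqrt{u_ku_l}$ for $k<l$; this is the classical triangular model of Livšic. Then $S+S^*$ is positive semidefinite of rank one. By von Neumann's inequality [vN51], applied to the Cayley transform of $S$, we have $\|\phi(S)\|\le\sup|\phi|$ for every bounded analytic function $\phi$ on $\operatorname{Re}z>0$.

Set $T=\psi(S)$, where $\psi(z)=\delta(z/(1+z))^p$. On the half-plane, $|\psi|<\delta$ and $|\arg\psi|<\beta$, so $|\psi-t|\ge|t|\sin\beta$ for $t<0$. This proves the bound on $\|T\|$ and the bound for $t<0$.

Now let $t=\psi(u)$ with $0<u\le1$, noting that $\psi(1)\ge\delta/4$. The matrix $Z=(S-u)(S+u)^{-1}$ satisfies
$$I-Z^*Z=2u(S^*+u)^{-1}(S+S^*)(S+u)^{-1}.$$
So $Z$ is a contraction with at most one singular value different from $1$, and $\sigma_{\min}(Z)=|\det Z|=\Phi(u)$.

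The function $(\psi-t)/(\psi+t)$ vanishes at $u$ and is bounded by $M=1+2/\sin\beta$. By the Schwarz lemma, it is $(z-u)/(z+u)$ times an analytic function bounded by $M$. Hence $\sigma_{\min}((T-t)(T+t)^{-1})\le M\Phi(u)$, and some unit vector $v$ satisfies
$$\|(T-t)v\|\le M\Phi(u)\|(T+t)v\|\le M\Phi(u)\big(\|(T-t)v\|+2t\big).$$
For a suitable constant $C'$ and $u\ge C'u_0$, we have $M\Phi(u)\le\frac12$, and therefore
$$\sigma_{\min}(T-t)\le4Mt\,\Phi(u)\le4M\delta u^p\Phi(u)=O(u_0^{p'}).$$
This bound extends to $0\le t\le\psi(C'u_0)=O(u_0^p)$, because $\sigma_{\min}(T-t)$ is 1-Lipschitz in $t$. Finally, $u_0^{2p}=e^{-\sqrt{8\pi\beta m}}$, so it suffices to take $p'$ close to $p$. ∎

The next lemma turns $\sigma_{\min}(T-t)^2$ into the gap between a given analytic function and a function $f_A$. In this section we only need $n_0=J=1$; the general case is used in Section 4.

Let $A_0\in\mathbb C^{n_0\times n_0}$ be such that the largest eigenvalue $f_0(\theta)$ of $H_{A_0}(\theta)$ is always simple, with unit eigenvector $v(\theta)$. The derivative of $f_0$ with respect to $A_0$ in a direction $\Delta$ is $\phi_\Delta(\theta)=v(\theta)^*H_\Delta(\theta)v(\theta)$. We call angles $x_1,\dots,x_J$ *independent* for $A_0$ if the real-linear map
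$$\Delta\mapsto\big(\phi_\Delta(x_j),\phi_\Delta'(x_j)\big)_{j=1}^J\in\mathbb R^{2J}$$
is onto. This always holds when $n_0=J=1$.

**Lemma 3.3.** *Let $x_1,\dots,x_J$ be independent for $A_0$. Let $h_j$ be real analytic near $x_j$, with $(h_j-f_0)(x_j+t)=t^2g_j(t)$ and $g_j(0)>0$. For every $\eta>0$, there are $t_*,\delta,C>0$ with the following property. For every $m$ and every $T\in\mathbb C^{m\times m}$ with $\|T\|\le\delta$, there is a matrix $A$ of order $n_0m$ such that $\|A-A_0\otimes I\|\le C\|T\|$ and, for all $j$ and $|t|\le t_*$,*
$$(1-\eta)g_j(0)\,\sigma_{\min}(T-t)^2\le(h_j-f_A)(x_j+t)\le(1+\eta)g_j(0)\,\sigma_{\min}(T-t)^2.$$

*Proof.* All constants below are independent of $m$. Choose matrices $\Delta_{j0},\Delta_{j1}$ dual to the $2J$ functionals above. We seek
$$A=A_0\otimes I+\sum_j\big(\Delta_{j0}\otimes X_{j0}+\Delta_{j1}\otimes X_{j1}\big),$$
where $X=(X_{jl})$ is a tuple of Hermitian $m\times m$ matrices. We give matrix power series $\sum F_kt^k$ the submultiplicative norm $\sum\|F_k\|r^k$, for a small fixed $r>0$.

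Fix $j$, and complete $v(x_j+t)$ to an orthonormal basis that is analytic in $t$. In this basis, partition $Q(t)=h_j(x_j+t)-H_A(x_j+t)$ into $2\times2$ blocks, with $Q_{11}$ of order $m$. The blocks $Q_{12}$ and $Q_{21}$ are linear in $X$, and $Q_{22}$ is uniformly positive definite for small $t$ and $X$. By the choice of the $\Delta_{jl}$, the Schur complement is
$$S_j=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}=t^2g_j-X_{j0}-tX_{j1}+t^2L_j(X)+N_j(X).$$
Here $L_j$ is a bounded linear map, and $N_j=-Q_{12}Q_{22}^{-1}Q_{21}$ vanishes at $X=0$ and has Lipschitz constant $O(s)$ on $\|X\|\le s$. Both take values in the power series with Hermitian coefficients.

We now arrange a factorization of Weierstrass type,
$$S_j=(T^*-t)(g_j+Y_j)(T-t),\tag{3.1}$$
where $Y_j$ is an unknown series with Hermitian coefficients. With $\mathcal D(M)=T^*MT-t(T^*M+MT)$, equation (3.1) reads
$$X_{j0}+tX_{j1}+t^2\big(Y_j-L_j(X)\big)=N_j(X)-\mathcal D(g_j+Y_j),\qquad j=1,\dots,J.$$
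The left sides define a linear map of $(X,Y)$ with bounded inverse: the first two coefficients determine $X$, and the others then determine $Y$. The right sides are $O(\|T\|)$ at the origin and have Lipschitz constant $O(s+\|T\|)$ on the ball of radius $s$. For small $\delta$, the contraction mapping theorem gives a solution $(X,Y)$ of norm $O(\|T\|)$.

For real $|t|\le t_*$, (3.1) yields
$$\lambda_{\min}(S_j)=\big(g_j(0)+O(t_*+\delta)\big)\sigma_{\min}(T-t)^2.$$
Moreover, $Q=V^*\operatorname{diag}(S_j,Q_{22})V$ with $V=I+O(\delta)$. For small $t_*$ and $\delta$, we have $0\le\lambda_{\min}(S_j)<\lambda_{\min}(Q_{22})$, so $\lambda_{\min}(Q)=(1+O(\delta))\lambda_{\min}(S_j)$. Since $\lambda_{\min}(Q(t))=(h_j-f_A)(x_j+t)$, the lemma follows. ∎

We can now prove the main result.

**Theorem 3.4.** *Let $K$ be admissible, with $J\ge1$ curvature jumps and $\alpha$ given by (2.1). Then*
$$E_n(K)\le\exp\big(-(1-o(1))\sqrt{8\pi\alpha n}\big).$$
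*If every jump is a global maximizer of $h$, or if $J\le2$, then*
$$\lim_{n\to\infty}\frac{\log^2E_n(K)}n=8\pi\alpha.\tag{3.2}$$

*Proof.* By Theorem 2.3, only the upper bound remains. For each angle $x$, we construct blocks $A$ of order $m$ such that $f_A\le h$ everywhere and $h-f_A$ is small on $[x,x+\delta/4]$, with $\delta$ independent of $m$. Intervals to the left of $x$ are treated by reflection.

Let $h_+$ continue the piece of $h$ to the right of $x$. Let $A_0\in K$ be the boundary point for which $f_0(\theta)=\operatorname{Re}(e^{i\theta}A_0)$ is tangent to $h_+$ at $x$. It lies on only one support line, so $f_0<h$ except at $x$. Apply Lemma 3.3 to this $1\times1$ matrix and the single angle $x$, with $h_1=h_+$ and $g_1(0)=\rho(x+)/2$.

We are free to decrease $t_*$. Having done so, we decrease $\delta$ until $\delta\le t_*$ and $f_0+C\delta\le h$ outside $(x-t_*,x+t_*)$. Then $f_A\le h$ outside this interval and, by the lemma, on $[x,x+t_*]$. For $[x-t_*,x]$ there are two cases.

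*Case 1: $h_+\le h$ just to the left of $x$.* This holds unless $x$ is a curvature jump with $\rho(x+)>\rho(x-)$. Here $f_A\le h_+\le h$ for any admitted $T$. We take the nilpotent Jordan block with superdiagonal entries $\delta$. The vector with entries $(t/\delta)^k$, $0\le k<m$, shows that $\sigma_{\min}(T-t)\le\delta4^{-m}$ on $[0,\delta/4]$. The error is thus $O(16^{-m})$.

*Case 2: $x=x_j$ and $b=\rho(x+)>a=\rho(x-)$.* Take $T$ from Lemma 3.2, with $\beta\in(\frac\pi2,\alpha_j)$. For $-t_*\le t<0$,
$$(h_+-f_A)(x+t)\ge\tfrac12(1-\eta)\,b\,t^2\sin^2\beta,\qquad(h_+-h)(x+t)=\tfrac12(b-a)t^2+O(|t|^3).$$
Since $b\sin^2\beta>b\sin^2\alpha_j=b-a$, we get $f_A\le h$ when $\eta$ and $t_*$ are small. The error on $[x,x+\delta/4]$ is $O(e^{-c_j\sqrt m})$, where $c_j$ can be fixed arbitrarily close to $\sqrt{8\pi\alpha_j}$.

Finitely many of the resulting two-sided neighborhoods cover the circle. Take the direct sum of their blocks, whose function $f_A$ is the maximum of those of the blocks. Each jump contributes at most one block from Case 2. Give the blocks from Case 1 order $\lfloor n^{2/3}\rfloor$, and give the block from Case 2 at $x_j$ order $(1-o(1))n\alpha/\alpha_j$. The total order can be kept at most $n$, and letting $c_j\to\sqrt{8\pi\alpha_j}$ proves the bound. ∎

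## 4 An example with many jumps for which the matrix sizes do not add

The right side of (3.2) lies between $4\pi^2/J$ and $8\pi^2/J$. The following example shows that some assumption on the position of the jumps is needed, because one block can serve many jumps at once.

**Theorem 4.1.** *For every $J\ge19$, there is an admissible set $K$ with exactly $J$ curvature jumps and no kinks such that*
$$\frac{2\pi^2}{\sqrt J}\le\liminf_{n\to\infty}\frac{\log^2E_n(K)}n\le\limsup_{n\to\infty}\frac{\log^2E_n(K)}n\le\frac{16\pi^2}{\sqrt{2J}-6}.$$
*In particular, (3.2) fails for $K$.*

We will use two known theorems.

**Theorem 4.2** (Helton and Vinnikov [HV07]; see [LPR05]). *Let $\chi(y,\xi_1,\xi_2)$ be a real form of degree $k$, monic in $y$, whose roots in $y$ are real for all $\xi\in\mathbb R^2$. Then $\chi=\det(y-\xi_1M_1-\xi_2M_2)$ for some real symmetric $k\times k$ matrices $M_1,M_2$.*

**Theorem 4.3** (Bombieri and Hörmander [Bom70], [Hör90, Theorem 4.4.4]). *Let $U$ be plurisubharmonic on $\mathbb C^2$, with $e^{-U}$ integrable near $0$. Then there is an entire function $F$ with $F(0)=1$ and $\int_{\mathbb C^2}|F|^2e^{-U}(1+|\xi|^2)^{-6}<\infty$.*

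*Proof of Theorem 4.1. Step 1: the set $K$.* Let $n_0=\lceil2\sqrt J\rceil$. The real ternary forms of degree $n_0$ that are monic in $y$ make up an affine space of dimension $n_0(n_0+3)/2\ge2J$. Consider the form
$$\prod_{k=1}^{\lfloor n_0/2\rfloor}\big(y^2-k^2(\xi_1^2+\xi_2^2)\big),$$
multiplied by $y$ if $n_0$ is odd. Every nearby form $\chi$ has simple real roots for $\xi=(\cos\theta,\sin\theta)$, and its largest root $f_0(\theta)$ satisfies $f_0>0$ and $f_0+f_0''>0$.

Almost every such $\chi$ is irreducible. By Sard's theorem, almost every such $\chi$ is also a regular value of the map $(M_1,M_2)\mapsto\det(y-\xi_1M_1-\xi_2M_2)$ on real symmetric pairs. Fix $\chi$ with both properties, take $M_1,M_2$ from Theorem 4.2, and put $A_0=M_1-iM_2$. Then $f_{A_0}=f_0$.

By regularity and implicit differentiation, the functions $\phi_\Delta$ include $-\dot\chi/\partial_y\chi$, evaluated at $(f_0(\theta),\cos\theta,\sin\theta)$, for every real form $\dot\chi$ of degree $n_0$ with no $y^{n_0}$ term. By Bézout's theorem, this function vanishes identically only if $\dot\chi=0$. So the $\phi_\Delta$ form a space of analytic functions of dimension at least $2J$.

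It follows that $J$ independent angles exist. Indeed, while fewer than $J$ have been chosen, two linearly independent functions $\phi_\Delta$ vanish with their derivatives at all of them. We take the next angle where the Wronskian of these two is nonzero.

Let $d$ be the largest integer with $(d+1)(d+2)/2\le J$, so that $\sqrt{2J}-3<d<n_0$. By Bézout's theorem, no nonzero polynomial of degree at most $d$ vanishes on the whole curve $\xi(\theta)=(\cos\theta,\sin\theta)/f_0(\theta)$. Hence, for some choice of $J$ angles,
$$\text{no nonzero polynomial of degree at most }d\text{ vanishes at all of }\xi(x_1),\dots,\xi(x_J).\tag{4.1}$$
Independence and (4.1) are both full-rank conditions on matrices that depend analytically on $(x_1,\dots,x_J)$. We can therefore fix angles, in cyclic order, that satisfy both.

For small $s>0$, define $h=f_0+s\,w$. On each arc $[x_j,x_{j+1}]$, the function $w$ is $(\theta-x_j)^2(x_{j+1}-\theta)^2$ times a positive affine function, chosen so that $w''(x_j+)=2$ and $w''(x_{j+1}-)=1$. Then $h$ is $\mathcal C^1$ and $h+h''>0$ on every arc. So $h$ is the support function of an admissible set $K$ whose jumps are the $x_j$.

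*Step 2: approximating $K$.* Apply Lemma 3.3 to $A_0$ and all $J$ angles, with $h_j$ continuing the piece of $h$ to the right of $x_j$. Then $g_j(0)=s$, and $(h_j-h)(x_j+t)=\frac12st^2+O(|t|^3)$ for $t<0$.

Take $T$ from Lemma 3.2 with $\beta<3\pi/4$, so that $\sin^2\beta>\frac12$. Since $f_0<h$ away from the $x_j$, the argument of Case 2 above gives $f_A\le h$ everywhere. This single block of order $n_0m$ has error $O(e^{-c\sqrt m})$ on all the intervals $[x_j,x_j+\delta/4]$, with $c^2$ arbitrarily close to $6\pi^2$.

All other one-sided neighborhoods fall under Case 1, so we can take $m=(1-o(1))n/n_0$. The lower limit in the theorem is thus at least $6\pi^2/n_0\ge2\pi^2/\sqrt J$.

*Step 3: the opposite bound.* We follow Bombieri's method of producing a polynomial from a plurisubharmonic function. Let $c$ and $A_n$ be as in Theorem 2.2, put $\mu=c^2/(8\pi^2)$, and define on $\mathbb C^2$
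$$U_n(\xi)=\tfrac1n\log\big|\det\big(I-\xi_1H_{A_n}(0)-\xi_2H_{A_n}(\tfrac\pi2)\big)\big|.$$
These plurisubharmonic functions satisfy $U_n\le\log(1+C|\xi|)$, and $U_n\ge-\log2$ in a fixed neighborhood of $0$.

At $\xi(x_j)$, the matrix is $I-H_{A_n}(x_j)/h(x_j)$. Since $\alpha_j<\pi$, Theorem 2.2 shows that for large $n$ at least $\mu n$ of its singular values are $O(\tau)$. Hence, for $\tau\le\frac12$, $|\xi-\xi(x_j)|\le\frac12$ and large $n$,
$$U_n(\xi)\le\mu\log\big(\tau+|\xi-\xi(x_j)|\big)+C,$$
with $C$ independent of $\tau$.

The upper semicontinuous regularization $U$ of $\limsup U_n$ is plurisubharmonic and inherits all these bounds, the last one with $\tau=0$. Apply Theorem 4.3 to $4U/\mu$. Since $|\xi-\xi(x_j)|^{-4}$ is not locally integrable, $F$ vanishes at every $\xi(x_j)$.

Also, $\int|F|^2(1+|\xi|)^{-12-4/\mu}<\infty$. The mean value inequality on balls of radius $|\xi|/2$ then shows that $F$ is a polynomial of degree at most $4+2/\mu$. By (4.1), $d+1\le4+2/\mu$, and so
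$$c^2=8\pi^2\mu\le\frac{16\pi^2}{d-3}\le\frac{16\pi^2}{\sqrt{2J}-6}.\qquad∎$$

## 5 Applications

### 5.1 The numerical radius

Let $K$ be the rectangle $[-\frac13,1]\times[-\frac23,\frac13]$ with its corners rounded by quarter circles. Use radius $\frac23$ at the lower right, $\frac13$ at the upper right, and $\frac14$ at the two left corners. The two right arcs meet at $z=1$, which is the unique outermost point of $K$. Near the global maximizer $\theta=0$,
$$h(\theta)=\begin{cases}\frac13+\frac23\cos\theta&\text{if }\theta\le0,\\[2pt]\frac23+\frac13\cos\theta&\text{if }\theta\ge0.\end{cases}$$
The one-sided second derivatives differ by a factor of two, as in the example of [MO22, Section 2]. The other three cut points are kinks. Here $\kappa_1=\frac12$ and $\alpha=3\pi/4$, so Theorem 3.4 gives
$$E_n(K)=\exp\big(-(1+o(1))\,\pi\sqrt{6n}\big).$$
Thus no matrix has this set as its field of values, and the least order needed to come within $\varepsilon$ of it is asymptotic to $\log^2(1/\varepsilon)/(6\pi^2)$.

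### 5.2 The $\mathcal H_\infty$ norm

Let $G(s)=C(sI-A)^{-1}B+D$ be the transfer matrix of an asymptotically stable system with complex coefficients. For $0<a<b<\gamma$, define
$$f_+(t)=\gamma-at^2,\qquad f_-(t)=\gamma-bt^2,\qquad f(t)=\begin{cases}f_-(t)&\text{if }t\le0,\\f_+(t)&\text{if }t\ge0.\end{cases}$$
By [BB90], $\sigma_{\max}(G(it))^2$ cannot equal $f(t)$ near $0$. Let $e_n$ be the infimum of $\max_{|t|\le1}|\sigma_{\max}(G(it))^2-f(t)|$ over all such systems with at most $n$ states and at most $n$ inputs.

**Theorem 5.1.** *We have $e_n=\exp\big(-(1+o(1))\sqrt{8\pi^2n}\big)$, and this rate is attained by diagonal $2\times2$ transfer matrices.*

*Proof.* Suppose that a system with $k\le n$ states and $l\le n$ inputs has error at most $\varepsilon$. The function $H(z)=G(i\bar z)^*G(iz)$ has a realization $D_1+C_1(z-A_1)^{-1}B_1$, where $A_1$ has order $2k$ and no real eigenvalues. Then $Q=f_++2\varepsilon-H$ is a Schur complement in
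$$\begin{bmatrix}z-A_1&B_1\\C_1&f_+(z)+2\varepsilon-D_1\end{bmatrix}.$$
The determinant $g=\det(z-A_1)\det Q$ of this matrix is a polynomial of degree $2k+2l$. The function $P=gQ^{-1}$ is a block of its adjugate, so it is a matrix polynomial of no larger degree.

The matrix $Q(t)$ is positive definite on $[-1,1]$ and negative definite for large real $|t|$. Hence $g$ has at least $l$ zeros, with multiplicity, in each of $(-\infty,-1)$ and $(1,\infty)$. This leaves at most $2n$ in the unit disk. Furthermore,
$$\|Q(-t)^{-1}\|\le\frac1{(b-a)t^2}\qquad\text{and}\qquad\|Q(t)^{-1}\|\ge\frac1{3\varepsilon}\qquad(0<t\le1).$$

Take $r=\frac15$ and scale $g$ and $P$ so that $\max_{|z|\le r}|g|=1$. Then $\|P\|=O(1)$ on $[-r,-r/2]$. A polynomial of degree at most $4n$ that is $O(1)$ on a fixed interval is $e^{O(n)}$ on the unit disk, so this holds for $g$ and $P$. Lemma 2.1 with $\beta=\pi$ gives $\log(1/\varepsilon)\le\sqrt{8\pi^2n}+O(\log n)$.

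For the converse, take the $m$ nodes of Lemma 3.1 with $p=2$, and let $\Pi(u)=\prod_{k=1}^m(u+u_k)$. Define real polynomials of degree $m$ in $t=u^2$ by
$$q_1(t)=2\Pi(u)\Pi(-u),\qquad q_2(t)=\Pi(u)^2+\Pi(-u)^2.$$
They have no common zero, and $q_2(0)\ne0$. We have $|q_2|\le|q_1|$ for $t\le0$, and $|q_1/q_2|\le2\Phi(\sqrt t)$ for $t>0$. Put
$$w=\frac{q_2^2}{q_2^2+Mt^2q_1^2},\qquad M=\frac{b-a}{\gamma-b}.$$
The denominator is positive on $\mathbb R$ and has degree $2m+2$. Factoring it gives $w(t)=|g_0(it)|^2$ for a stable scalar transfer function $g_0$ with $m+1$ states.

On $[-1,0]$, we have $f_+w\le f_+/(1+Mt^2)\le f_-$. On $[0,1]$,
$$0\le f_+(1-w)\le4\gamma Mt^2\Phi(\sqrt t)^2=O(u_0^{2p'}).$$
Therefore $\max(f_+w,f_-)$ differs from $f$ by $O(u_0^{2p'})$ on $[-1,1]$. Here $u_0^4=e^{-\sqrt{8\pi^2m}}$, and $p'$ is arbitrarily close to $2$.

Finally, the functions $\sqrt{f_\pm}$ are analytic on $[-1,1]$, so polynomials of degree $k=\lfloor n^{2/3}\rfloor$ approximate them with error $O(e^{-ck})$ for some $c>0$. Dividing these polynomials by $(1+i\eta t)^k$, with $\eta>0$ sufficiently small, gives stable $g_\pm$ with $k$ states and $|g_\pm(it)|^2=f_\pm(t)+O(e^{-ck})$. Now take $G=\operatorname{diag}(g_+g_0,\,g_-)$ and $m=n-2k-1$. ∎

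## 6 Concluding remarks

For admissible sets, the exclusion of a curvature jump at a maximizer holds with a margin that is root-exponential in the matrix size, and no larger. We found the exponent exactly for one or two jumps, and for any number of jumps at global maximizers. It depends on the ratio of the curvatures, whereas the exponent for transfer functions in Theorem 5.1 does not.

We have not determined the exponent for three or more jumps in arbitrary position. In particular, the jumps in Theorem 4.1 are not claimed to be maximizers, and we do not know whether (3.2) holds when all the jumps lie at local maximizers of different heights.

## A Proofs of Lemmas 2.1 and 3.1

*Proof of Lemma 2.1.* Constants depend only on $r$, $\beta$ and $C_0$. Let $z_1,\dots,z_N$ be the zeros of $g$ in $|z|\le4r$, and choose $z_*$ with $|z_*|\le r$ and $|g(z_*)|\ge1$. The Blaschke factor of each $z_k$ for the disk $|z|<5r$ has modulus at most $25/29$ at $z_*$. Thus $1\le C_0^n(25/29)^N$, and $N=O(n)$.

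Write $g=g_0\prod(z-z_k)$. By the maximum principle, $|g_0|\le C_0^nr^{-N}$ on $|z|\le5r$, while $|g_0(z_*)|\ge(5r)^{-N}$. Harnack's inequality for $\log(C_0^nr^{-N}/|g_0|)$ on $|z|<4r$ gives $|g_0|\ge e^{-O(n)}$ on $|z|\le r$.

The average of $\log\big|s-|z_k|\big|$ over $s\in[r/2,r]$ is bounded below by a constant. So for some such $s$, we have $|g|\ge e^{-O(n)}$, and hence $\|F\|\le e^{O(n)}$, on the circle $|z|=s$.

Let $\omega=\pi/(2\beta)$. The Green function of the sector $|\arg z|<\beta$ is
$$\mathcal G(z,\zeta)=\log\left|\frac{z^\omega+\overline{\zeta^\omega}}{z^\omega-\zeta^\omega}\right|\ge0.$$
As in [New64], we use the bound
$$\int_0^\infty\mathcal G(t,\zeta)\frac{dt}t\le\frac1\omega\int_0^\infty\log\Big|\frac{u+1}{u-1}\Big|\frac{du}u=\frac{\pi^2}{2\omega}=\pi\beta.\tag{A.1}$$

On $\Omega=\{0<|z|<s,\ |\arg z|<\beta\}$, the function
$$\log\|z^2F(z)\|-\sum_{z_k\in\Omega}\mathcal G(z,z_k)-C_1n\operatorname{Re}z^{1/3}$$
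is subharmonic, because the Green functions cancel the poles of $F$. The meromorphic function $z^2F$ is bounded by $C_0$ along the two rays, so it has no poles on them or at $0$. Also, $\operatorname{Re}z^{1/3}\ge\frac12|z|^{1/3}$. For a sufficiently large constant $C_1$, the displayed function thus has upper limit at most $\log C_0$ at every boundary point, and so it is at most $\log C_0$ in $\Omega$.

For $0<t\le t_1:=r/(2n^3)$, it follows that
$$\log(t^2/\varepsilon)-C_2\le\sum_{z_k\in\Omega}\mathcal G(t,z_k).$$
The left side equals $2\log(t/t_0)$, where $t_0^2=e^{C_2}\varepsilon$. If $t_0<t_1$, integrating against $dt/t$ over $[t_0,t_1]$ and using (A.1) gives $\log^2(t_1/t_0)\le\pi\beta N$. In either case, $2\log(t_1/t_0)\le\sqrt{4\pi\beta N}$, which is the assertion. ∎

*Proof of Lemma 3.1.* Let $\Gamma(s)=\log\coth(|s|/2)$. Its integral over $\mathbb R$ is $\pi^2/2$, as in (A.1). Choose $\ell$ so large that $\Gamma_\ell=\min(\Gamma,\ell)\,\mathbf 1_{[-\ell,\ell]}$ has integral at least $(p'/p)\pi^2/2$.

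Put $s_k=\pi\sqrt{k/p}$ and $u_k=u_0e^{\ell+s_k}$ for $1\le k\le m$. Write $u=u_0e^{\ell+s}$, so that $u\le1$ means $s\le s_m-\ell$. Then
$$-\log\Phi(u)=\sum_{k=1}^m\Gamma(s-s_k).$$

Every interval $I\subset[0,s_m]$ contains at least $\int_I(2p\sigma/\pi^2)\,d\sigma-1$ of the $s_k$. If $s\ge\ell$, the superlevel sets of $\Gamma_\ell(s-\cdot)$ at levels in $(0,\ell)$ are such intervals, centered at $s$. Integrating over the levels gives
$$-\log\Phi(u)\ge\frac{2ps}{\pi^2}\int\Gamma_\ell-\ell\ge p's-\ell.$$
If $s<\ell$, then $-\log\Phi(u)\ge0\ge p's-p'\ell$. In both cases, $\Phi(u)\le C(u_0/u)^{p'}$. ∎
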